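# How Strata Mask One Another: Minimax Deconvolution on Stratified Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data near a union of manifolds can be modeled as a distribution on a stratified space plus Gaussian noise of level $\sigma$. Martinez, Tang and Lin (2026) recover the noiseless distribution with a Wasserstein bound that is linear in $\sigma$ and otherwise governed by the hardest stratum. We determine how far this bound can be improved. Our minimax lower bound contains two interaction terms: strata of equal dimension *merge*, and a stratum of higher dimension *masks* the differences between them. Masking changes the power of $\sigma$, and no polynomial sample size overcomes it. For known $\sigma$, we match the lower bound up to logarithms when each dimension occurs at most twice, and for any number of strata when the manifolds are sufficiently smooth. The earlier rate can always be improved by a power of $n$, but no power of $\sigma$ above one is attainable for all numbers of strata.

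## 1 Introduction

The statistical theory of generative models usually explains their performance in high dimension by assuming that the data lie near a manifold. Stratified spaces, which are finite unions of manifolds of possibly different dimensions, provide a more flexible model. This raises the question of whether a union is harder to learn than its hardest component.

Martinez et al. (2026) give two upper bounds in which it is not. Their diffusion estimator learns the noisy distribution at the sum of the single-stratum rates. Their sieve maximum likelihood estimator (MLE), which builds on Chae et al. (2023), targets the noiseless, or *intrinsic*, distribution. For $\alpha$-smooth densities and largest dimension $\bar d$, its $W_1$ error is bounded, up to logarithms, by
$$\sigma+n^{-\frac{\alpha+1}{2(\alpha+1+\bar d)}}.\tag{1.1}$$

Previous optimality results mostly concern a single manifold or finitely many points. The noiseless Wasserstein rate was found by Niles-Weed and Berthet (2022) on the cube, and by Divol (2022) and Tang and Yang (2023) on an unknown manifold. Fixed noise leads to logarithmic rates (Genovese et al., 2012; Dedecker and Michel, 2013; Capitao-Miniconi et al., 2023). Aamari and Berenfeld (2024) estimate strata from noiseless data. For $K$ point masses in Gaussian noise the rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020), and Nguyen et al. (2026) study its dependence on separation. The underlying exponent $2K-1$ also appears in super-resolution (Denoyelle et al., 2017). The closest antecedent of masking that we know is the estimation of the mass of one atom, at a known location, over a smooth background (Gugushvili et al., 2011).

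We show that, for the intrinsic distribution, a union can be much harder than its components. Suppose that $K_d$ of the strata have dimension $d$, that all are $\beta$-smooth, and put $p_d=2K_d-1$. Under the conditions of Corollary 6, the minimax rate is, up to logarithms,
$$r=\underbrace{n^{-\frac12}+n^{-\frac{\alpha+1}{2\alpha+\bar d}}+\sigma^{\alpha+1}}_{r_0:\ \text{single strata}}\;+\;\underbrace{\sum_{d}\Big(\frac{\sigma^{2p_d}}{n}\Big)^{\frac{\beta}{2p_d\beta+d}}}_{\text{merging}}\;+\;\underbrace{\sum_{d<d'}\sigma^{1+\frac{\alpha+d'-d}{p_d}}}_{\text{masking}},\tag{1.2}$$
where the sums run over the dimensions that occur. For example, with $\alpha=2$ and enough data, two curves can be recovered with error $\sigma^3$, and so can a curve and a surface. Two curves and a surface can only be recovered with error $\sigma^2$. To our knowledge, both interaction terms and the matching upper bound are new.

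Section 2 describes the model. Sections 3 and 4 give the lower and upper bounds, Section 5 compares them with (1.1), and Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Stratified Spaces and Deconvolution

### 2.1 Geometric Setup

Fix integers $K_1,\dots,K_{D-1}\ge0$ with sum $K\ge1$. Let $\mathcal D=\{d:K_d\ge1\}$ and $\bar d=\max\mathcal D$. The strata are manifolds $M_1,\dots,M_K\subset\mathbb R^D$, of which $K_d$ have dimension $d$. Fix $\beta\ge2$, $0<\alpha\le\beta-1$, and a sufficiently large constant $\Lambda$. We write $C^s$ for the Hölder class. The Taylor polynomial of a $C^s$ function has degree $\lceil s\rceil-1$.

**Assumption 1 (Strata).** Each $M_k$ is a compact submanifold without boundary of the open ball $B(0,\Lambda)$. For each $z\in M_k$, it coincides inside $B(z,1/\Lambda)$ with the graph over $T_zM_k$ of a function of $C^\beta$ norm at most $\Lambda$.

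### 2.2 Probabilistic Setup

The intrinsic distribution is $Q=\sum_k\omega_kQ_k$, where $Q_k$ is a probability measure on $M_k$. We observe $n$ independent samples $X_i$ from $Q*\phi_\sigma$, where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2I_D)$ density. The level $\sigma\in(0,1]$ is known and may depend on $n$.

**Assumption 2 (Densities and weights).** We have $\omega_k\ge1/\Lambda$. In each chart of Assumption 1, the density of $Q_k$ is at least $1/\Lambda$ and has $C^\alpha$ norm at most $\Lambda$.

Let $\mathcal Q$ be the class of all such $Q$, and let $\mathcal Q_\pitchfork$ be the subclass in which any two strata are disjoint or meet transversally. For $\mathcal Q'\subset\mathcal Q$, set
$$R_n(\mathcal Q')=\inf_{\widehat Q}\sup_{Q\in\mathcal Q'}\mathbb E\,W_1(\widehat Q,Q).$$
Throughout, $n$ is large and $\lambda=(\log n)^3$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le C\lambda^Cb$. Constants depend only on the fixed parameters of the class, never on $n$ or $\sigma$.

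**Remark 1.** The class $\mathcal Q_\pitchfork$ is the model of Martinez et al. (2026), with common smoothness and uniform bounds on each stratum. As in their Assumption 2, transversality is qualitative. Section 4.3 treats a quantitative version.

## 3 Lower Bounds: Merging and Masking

Two arrangements of $K_d$ nearly parallel strata, spaced at distance $\delta\ll\sigma$, can have the same transverse moments below order $p_d$. After blurring, they differ by a relative amount $(\delta/\sigma)^{p_d}$. This difference can be lost in two ways.

First, the arrangement can change over a distance $\delta^{1/\beta}$, so it must be inferred from about $n\delta^{d/\beta}$ observations. Comparing with the sampling error gives the merging term.

Second, the strata may run along a host stratum of dimension $d'>d$. The host has mass $\sigma^{d'-d}$ within distance $\sigma$ of them, and its density can vary by $\sigma^\alpha$ on that scale. It can therefore absorb the difference when $(\delta/\sigma)^{p_d}\lesssim\sigma^{\alpha+d'-d}$. This gives the masking term.

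**Theorem 2.** *With $r$ as in (1.2), $R_n(\mathcal Q)\ge R_n(\mathcal Q_\pitchfork)\succeq r$.*

**Remark 3.** A masking term exceeds $\sigma^{\alpha+1}$ exactly when $d'-d<(2K_d-2)\alpha$, so the effect needs at least three strata. The two noisy distributions in its proof are closer in total variation than every power of $1/n$.

## 4 A Matching Upper Bound

### 4.1 The Estimator

We fit $Q$ by matching integrals of smooth functions supported on thin curved tubes.

**Definition (Probe).** Choose $1\le d<D$ and orthonormal coordinates $(x,y)\in\mathbb R^d\times\mathbb R^{D-d}$ centered at a point $z_F\in B(0,\lambda)$. A *probe* of length $\ell$ is a function
$$F(x,y)=H\Big(\frac x\ell,\frac{y-g(x)}S\Big),\qquad \max\{\lambda^3\sigma,n^{-1}\}\le S\le\ell\le1.$$
Here $g$ is a polynomial map of degree less than $\beta$, with $g(0)=0$ and coefficients bounded by a large constant. The complex-valued profile $H$ is supported in the product of the unit balls and satisfies $|\partial^\gamma H|\le\lambda^{2|\gamma|}(|\gamma|!)^2$ for every multi-index $\gamma$.

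**Lemma 4.** *For each nonempty $\mathcal Q'\subset\mathcal Q$ there is an estimator $\widehat Q\in\mathcal Q'$ with the following property. For every $Q\in\mathcal Q'$, with probability at least $1-1/n$, all probes satisfy*
$$|Q(F)-\widehat Q(F)|\preceq\sqrt{\frac{(Q+\widehat Q)(B(z_F,\lambda\ell))}{n}}+\frac1n.\tag{4.1}$$

### 4.2 Convergence in $W_1$

To pass from (4.1) to $W_1$, we isolate one dimension at a time. We position a tube so that it misses the strata of lower dimension. We then make the probe oscillate in a direction that cancels the strata of higher dimension, up to their Hölder remainders. The use of oscillation to separate singularities is a microlocal idea; compare Donoho and Kutyniok (2013). The remaining strata are separated by polynomial interpolation, as Wu and Yang (2020) do for point masses. Here the interpolation nodes move along the tube, which requires a chaining argument.

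Put $h_0=\max\{\sigma,n^{-1/(2\alpha+\bar d)}\}$, so that $r_0\asymp n^{-1/2}+h_0^{\alpha+1}$.

**Theorem 5.** *The estimator of Lemma 4 for the class $\mathcal Q$ satisfies*
$$\sup_{Q\in\mathcal Q}\mathbb E\,W_1(\widehat Q,Q)\preceq\bar r:=r+\sum_{d:\,K_d\ge3}\sigma^{1-1/p_d}\,h_0^{\beta/p_d}.$$

No transversality is needed. Each additional term is at most $h_0^{1+(\beta-1)/p_d}$, which yields our main result.

**Corollary 6 (Minimax rate).** *Suppose that, for each $d\in\mathcal D$, either $K_d\le2$ or $\beta\ge1+p_d\alpha$. Then, uniformly in $\sigma\in(0,1]$,*
$$r\preceq R_n(\mathcal Q_\pitchfork)\le R_n(\mathcal Q)\preceq r.$$

### 4.3 Uniformly Transversal Strata

For fixed $\theta\in(0,1]$, let $\mathcal Q_\theta\subset\mathcal Q$ be the subclass in which any two strata $M_k,M_l$ *of the same dimension* satisfy
$$|z-z'|+\|P_{T_zM_k}-P_{T_{z'}M_l}\|\ge\theta\qquad(z\in M_k,\ z'\in M_l),$$
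where $P_T$ is the orthogonal projection onto $T$.

**Theorem 7.** *For any numbers of strata, $r_0\preceq R_n(\mathcal Q_\theta)\preceq r_0$.*

Thus excluding near-tangency within each dimension removes both interaction terms. Strata of different dimensions may still be tangent or nested.

## 5 Comparison with the Sieve MLE

For $\sigma=n^{-\gamma}$, the bound (1.1) has order $n^{-\min\{\gamma,\gamma_1\}}$, where $\gamma_1=\frac{\alpha+1}{2(\alpha+1+\bar d)}$.

**Corollary 8.** *Let $\sigma=n^{-\gamma}$ with $\gamma>0$.*

1. *For any numbers of strata, there is $\varepsilon>0$ such that $R_n(\mathcal Q)\le n^{-\min\{\gamma,\gamma_1\}-\varepsilon}$ for large $n$.*
2. *Let $D\ge3$ and $\varepsilon>0$. For one surface and $K_1$ curves with $2K_1-1>(\alpha+1)/\varepsilon$, we have $R_n(\mathcal Q_\pitchfork)\ge\sigma^{1+\varepsilon}$ for large $n$.*

**Two curves and a surface.** Take $D=3$, $\alpha=2$ and $\beta=3$, so that Corollary 6 applies. The table gives the exponent $a$ in the rate $n^{-a}$.

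| Setting | Exponent |
|---|---|
| One curve and one surface | $\min\{3\gamma,\ 1/2\}$ |
| Two curves | $\min\{3\gamma,\ (3+18\gamma)/19,\ 1/2\}$ |
| Two curves and one surface | $\min\{2\gamma,\ (3+18\gamma)/19,\ 1/2\}$ |
| Bound (1.1), two curves and one surface | $\min\{\gamma,\ 3/10\}$ |

With all three strata present, masking sets the rate for $\gamma<3/20$, and merging sets it for $3/20<\gamma<13/36$.

## 6 Discussion

The difficulty of stratified deconvolution depends on how many strata share a dimension and on the gap to the next dimension that occurs. Neither quantity is visible when strata are analyzed one at a time.

Our upper bound has several limitations. It uses the value of $\sigma$, which the sieve MLE does not, and the estimator is not computationally efficient. We have not optimized logarithms, so the results say little when $\sigma$ is fixed. When $K_d\ge3$ and $\beta<1+p_d\alpha$, Theorems 2 and 5 may leave a polynomial gap. We also do not know whether a neural likelihood estimator attains (1.2).

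## Appendix A. Proofs for Section 3

All $o(1)$ terms are uniform in $\sigma$ and over the class. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, as $e^{-c\sqrt\lambda}$ is. A function $F$ has *size $A$ at scale $\ell$* if
$$|\partial^\gamma F|\le CA\,(C/\ell)^{|\gamma|}(|\gamma|!)^2\quad\text{for all }\gamma.$$
We use three standard facts about these Gevrey bounds (Rodino, 1993, Chapter 1).

- There are cutoffs and partitions of unity of size 1 at every scale.
- After rescaling to scale 1, the bounds are preserved by products and compositions. Bounded holomorphic functions satisfy them on compact subsets of their domain.
- A function of size 1 at scale $\ell\le1$, supported in a fixed ball, has Fourier transform $O(e^{-c\sqrt{\ell|\xi|}})$.

In any dimension, $\chi$ denotes a radial function of size 1 at scale 1, with values in $[0,1]$, equal to 1 on $B(0,1/2)$ and supported in $B(0,1)$. For a kernel $\kappa$ on $\mathbb R^k$, write $\kappa_s=s^{-k}\kappa(\cdot/s)$.

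### A.1 Proof of Theorem 2

We use Assouad's lemma (van der Vaart, 1998, Lemma 24.3) in the following form. Suppose that $Q_\epsilon$, $\epsilon\in\{\pm1\}^N$, satisfy $W_1(Q_\epsilon,Q_{\epsilon'})\ge\eta\,\#\{i:\epsilon_i\ne\epsilon_i'\}$. Suppose also that changing one sign changes $Q_\epsilon*\phi_\sigma$ by at most $c_0/n$ in squared Hellinger distance $d_H^2$, for a small universal $c_0$. Then the minimax risk over this family is $\gtrsim N\eta$.

**Base configuration.** For each $d\in\mathcal D$, with $p=p_d$, there are positive weights $w_1,\dots,w_{K_d}$ summing to one and real numbers $a_k$ such that
$$\sum_kw_ka_k^j=0\ \text{ for odd }j<p,\qquad\sum_kw_ka_k^p>0.\tag{A.1}$$
Indeed, start from a symmetric measure with $K_d$ distinct atoms. The map from weights and atoms to the moments of orders $0,\dots,p$ has a nonsingular confluent Vandermonde Jacobian. We can therefore increase the last moment while keeping the others fixed.

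Fix a closed $C^\infty$ manifold of dimension $d$ containing $[-2,2]^d\times\{0\}$. Let all $K_d$ strata equal this manifold, with uniform laws and weights $w_k/|\mathcal D|$. On the cube, their weighted densities are $\rho w_k$ for a constant $\rho>0$.

Since $\Lambda$ is large, this configuration lies in $\mathcal Q$. It remains there under small $C^\beta$ displacements and small mean-zero $C^\alpha$ changes of density supported in $[-1,1]^d$. Below, $c$ is a small constant and $s=\sigma/\lambda$. For $b\le1$, let $B(x_i,b)$, $i\le N\asymp b^{-d}$, be disjoint balls in $[-1,1]^d$.

**Single-stratum terms.** These constructions are standard. Add $cb^\alpha\sum_i\epsilon_i\psi_i$ to one density, where $\psi_i=(\partial_1\chi)((\cdot-x_i)/b)$. Neighbors have $d_H^2\lesssim c^2b^{2\alpha+d}$. Testing against the Lipschitz function $b\sum_i(\epsilon_i-\epsilon'_i)\psi_i$ gives $\eta\asymp b^{\alpha+1+d}$. The choice $b=n^{-1/(2\alpha+d)}$ yields $n^{-(\alpha+1)/(2\alpha+d)}$. The two perturbations $\pm cn^{-1/2}\partial_1\chi$ yield $n^{-1/2}$.

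Next add $u(x)=cs^\alpha\chi(x)\sin(x^{(1)}/s)$, where $x^{(1)}$ is the first coordinate. Testing against $s\sin(x^{(1)}/s)$ gives $W_1\gtrsim s^{\alpha+1}$. Splitting at $|\xi|=1/(2s)$ shows that $\int|\hat u(\xi)|e^{-\sigma^2|\xi|^2/2}d\xi$ is negligible, hence so is $\|u*\phi_\sigma\|_\infty$. By the Gaussian tail bound outside $B(0,\lambda)$, the $L^1$ norm is negligible too. The case $N=1$ of Assouad's lemma gives $s^{\alpha+1}$.

**Merging.** Write points as $(x,y)$ with $x\in\mathbb R^d$, and let $\mathbf e$ be the first coordinate direction of $y$. For $f$ supported in $[-1,1]^d$, define $Q[f]$ by moving the point $(x,0)$ of the $k$th stratum of dimension $d$ to $(x,a_kf(x)\mathbf e)$. Set
$$b=(\sigma^{2p}/n)^{1/(2p\beta+d)},\quad\delta=cb^\beta,\quad\chi_i=\chi\Big(\frac{\cdot-x_i}b\Big),\quad Q_\epsilon=Q\Big[\delta\sum_i\epsilon_i\chi_i\Big]\in\mathcal Q.$$

Let $G_v=\sum_kw_k\mathcal N(a_kv,1)$. Then $d_H^2(G_v,G_{-v})\lesssim v^{2p}$. This is trivial for $|v|\ge1$. For $|v|\le1$, the likelihood ratios of $G_{\pm v}$ to $\mathcal N(0,1)$ at $t$ are $\gtrsim e^{-C|t|}$. By (A.1) and Taylor's theorem they differ by $O(|v|^pe^{C|t|})$, which gives the bound.

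By joint convexity of $d_H^2$, neighbors therefore satisfy
$$d_H^2(Q_\epsilon*\phi_\sigma,Q_{\epsilon'}*\phi_\sigma)\lesssim b^d(\delta/\sigma)^{2p}=c^{2p}/n.$$
Let $T$ be smooth and compactly supported, with $T(y)=\langle y,\mathbf e\rangle^p$ for $|y|\le\max_k|a_k|$. The function $\delta\sum_i(\epsilon_i-\epsilon_i')\chi_i(x)T(y/\delta)$ is $O(1)$-Lipschitz. Each differing sign contributes
$$4\rho\,\delta b^d\Big(\sum_kw_ka_k^p\Big)\int\chi^{p+1}$$
to its integral against $Q_\epsilon-Q_{\epsilon'}$. Thus $\eta\asymp\delta b^d$, and the risk is $\gtrsim\delta$.

**Masking.** Let $d<d'$ belong to $\mathcal D$. We work in the flat part of one stratum of dimension $d'$, with coordinates $(x,y)\in\mathbb R^d\times\mathbb R^{d'-d}$. Put
$$\delta=c\,s^{1+(\alpha+d'-d)/p},\qquad\zeta=Q[\delta\chi]-Q[-\delta\chi].$$
Let $\kappa$ be the even kernel on $\mathbb R^{d'-d}$ with Fourier transform $\chi$. Convolving $\zeta$ with $\kappa_s$ in $y$ gives the function
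$$u(x,y)=\rho s^{d-d'}\sum_kw_k\Big[\kappa\Big(\frac{y-\delta a_k\chi(x)\mathbf e}s\Big)-\kappa\Big(\frac{y+\delta a_k\chi(x)\mathbf e}s\Big)\Big].$$
By (A.1), the Taylor expansion in $\delta/s$ starts at order $p$. The integral form of the remainder gives $u=s^{d-d'}(\delta/s)^pU(x,y/s)$, where each derivative of $U$ is uniformly bounded. Hence
$$\|\chi(y)u\|_{C^\alpha}\lesssim s^{d-d'-\alpha}(\delta/s)^p=c^p.$$
Moreover, $\chi(y)u$ is odd in $y$, so it integrates to zero. We may subtract it from the weighted density of the host. Thus both
$$Q^+=Q[\delta\chi]-\chi(y)u\,dx\,dy\qquad\text{and}\qquad Q^-=Q[-\delta\chi]$$
belong to $\mathcal Q$. Since $Q^+-Q^-=(\zeta-u)+(1-\chi(y))u$,
$$\|(Q^+-Q^-)*\phi_\sigma\|_1\lesssim\|\phi_1-\phi_1*\kappa_{1/\lambda}\|_{L^1(\mathbb R^{d'-d})}+\int_{|y|\ge\lambda/4}|\kappa|.$$
The first term is negligible because the Fourier transform $(1-\chi(\xi/\lambda))e^{-|\xi|^2/2}$ is negligible in every Sobolev norm. The second is negligible because $|\kappa(y)|\lesssim e^{-c\sqrt{|y|}}$.

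On the other hand, the Lipschitz function $\delta T(y/\delta)$ has integral $\asymp\delta$ against $\zeta$ and $O(\delta^2)$ against $\chi(y)u$. So $W_1(Q^+,Q^-)\gtrsim\delta$, and the risk is $\gtrsim\delta$.

**Transversality.** All strata used above are $C^\infty$. By Sard's theorem applied to $(z,z')\mapsto z-z'$, translating them separately makes them pairwise transversal for almost every choice of translations. As the translations tend to zero, the intrinsic distributions converge in $W_1$ and the sample laws converge in total variation. The risk of any estimator is lower semicontinuous under this convergence. Hence every lower bound above holds on $\mathcal Q_\pitchfork$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 5

Put $h=\lambda^3h_0$. We may assume $h<1/\lambda$, since otherwise $r_0\succeq1$. Note that
$$(nh^d)^{-1/2}\le h^\alpha\qquad(d\le\bar d).\tag{B.1}$$
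The event that (4.1) fails contributes $O(1/n)$ to the risk, so we work on its complement. Write $\mu=Q-\widehat Q=\sum_d\mu_d$, grouping strata by dimension.

From now on, $\kappa$ is a kernel of size 1 at scale 1, supported in the unit ball, that reproduces polynomials of degree less than $\beta$. A suitable polynomial multiple of $\chi$ will do. Let $\Phi$ be 1-Lipschitz with $\Phi(0)=0$. We must bound $\mu(\Phi)$.

**Coarse scales.** Telescope $\Phi*\kappa_h$ along the scales $\ell=h,2h,4h,\ldots\le1$. On $B(0,\Lambda+2)$, each term has size $\ell$ at scale $\ell$. A partition of unity splits it into pieces that are $O(\ell)$ times a probe with $g=0$ and $S=\ell$. Only $O(\ell^{-\bar d})$ pieces meet the strata, and the balls $B(z_F,\lambda\ell)$ overlap $O(\lambda^D)$ times. By (4.1), Cauchy–Schwarz and (B.1),
$$|\mu(\Phi*\kappa_h)|\preceq\sum_\ell\ell\,(n\ell^{\bar d})^{-1/2}\preceq n^{-1/2}+h^{\alpha+1}.$$

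**Fine scales.** The remainder $\Phi-\Phi*\kappa_h$ is $O(h)$ and $O(1)$-Lipschitz. By a fixed partition of unity, it suffices to bound $\mu_d(\Psi)$ for a function $\Psi$ with these two properties, supported in a ball $B(z_*,r_1)$ of small constant radius.

For each stratum of dimension $d$ of $Q$ or $\widehat Q$ that meets $B(z_*,2r_1)$, take its tangent plane at one point of that ball. There are $J\le2K_d$ such planes. With positive probability, all their projections onto a random $d$-plane have singular values bounded below by a constant. Use such a plane as the $x$-plane, with origin $z_*$. If $r_1$ is small, the inverse function theorem gives, inside $B(z_*,2r_1)$,
$$\mu_d=\int\delta_x\otimes\nu_x\,dx,\qquad\nu_x=\sum_{j=1}^Jc_j(x)\delta_{f_j(x)}.$$
Here $f_j$ and $c_j$ are defined for $|x|<2r_1$, each graph is part of a stratum, $\|f_j\|_{C^\beta}+\|c_j\|_{C^\alpha}\lesssim1$, and $|c_j|\gtrsim1$.

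Fix $x_0$. Link $i$ and $j$ if $|f_i(x_0)-f_j(x_0)|<\Delta$, and call the connected components *$\Delta$-clusters*.

**Lemma 9.** *Let $0<\Delta\le h$. Let $I_0$ be a $\Delta$-cluster with a point $z_0=(x_0,f_i(x_0))$, $i\in I_0$, in $B(z_*,3r_1/2)$. Then $m=|\sum_{i\in I_0}c_i(x_0)|$ satisfies $m\Delta\preceq\bar r$.*

To apply the lemma, define
$$\Sigma(\Delta)=\sum_{\Delta\text{-clusters }I}\Big(\sum_{i\in I}c_i(x_0)\Big)\Psi(x_0,f_{\min I}(x_0)).$$
Then $\Sigma(0+)=\int\Psi(x_0,\cdot)\,d\nu_{x_0}$, and Lemma 9 gives $|\Sigma(h)|\preceq\bar r$. The step function $\Sigma$ has at most $J$ jumps. At a jump at $\Delta$, the representative of each $\Delta$-cluster moves by at most $J\Delta$, and only clusters within $Jh$ of the support of $\Psi$ contribute. By Lemma 9, each jump is $\preceq\bar r$. Integrating over $x_0$ completes the proof. ∎

### B.2 Proof of Lemma 9

Write $p=p_d$ and $W=m\Delta$, and note that $m\lesssim1$. We may assume $W\ge\lambda^{5\beta}h^{\alpha+1}$, which implies $m\ge\lambda^{5\beta}h^\alpha$. Set
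$$b=\lambda^{-1}\min\{m^{1/\alpha},W^{1/\beta}\},\quad b'=b/\lambda^2,\quad S=\lambda\Delta+\lambda^3\sigma,\quad\tau=\Delta/S.$$
Then $1/n\le S\le2\lambda h$, $\lambda^2h\le b'$, $b=o(1)$ and $\tau\le1/\lambda$.

Let $\bar f_j,\bar c_j$ be the Taylor polynomials at $x_0$. On $B(x_0,2b)$,
$$|f_j-\bar f_j|\lesssim b^\beta=o(W),\qquad|c_j-\bar c_j|\lesssim b^\alpha=o(m).\tag{B.2}$$

**Step 1: Positioning the tube.** Let $C_1$ be a large constant. For a small constant $c$, there is $x_1\in B(x_0,b)$ with two properties.

(a) We have $|q(x_1)|\ge c\sup_{B(x_0,2b)}|q|$ for every polynomial $q=\bar f_i-\bar f_j$ and every $q=\sum_{i\in I}\bar c_i$, $I\subset\{1,\dots,J\}$.

(b) For every stratum $M$ of dimension less than $d$, the point $x_1$ is at distance at least $cb$ from the projection of $M\cap B(z_0,C_1b)$ onto the $x$-plane.

Indeed, each requirement excludes a fraction of the ball that tends to zero with $c$. For (a), the Remez inequality bounds this fraction by $Cc^{1/k}$ for polynomials of degree at most $k$ (Brudnyi and Ganzburg, 1973). For (b), the set being projected is covered by $O(c^{1-d})$ balls of radius $cb$.

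By equivalence of norms, the polynomials in (a) satisfy
$$|\partial^\gamma q|\lesssim|q(x_1)|\,b^{-|\gamma|}\quad\text{on }B(x_0,2b).\tag{B.3}$$
In particular, their relative variation on $B'=B(x_1,b')$ is $o(1)$.

Put $y_j=\bar f_j(x_1)$. Link $i$ and $j$ if $|y_i-y_j|<c\Delta$, and call the components *classes*. By (a), $I_0$ is a union of classes, and one of them, $I$, has $|\sum_{i\in I}\bar c_i(x_1)|\gtrsim m$.

We make one exception to this choice. Suppose that $J=4$, all $|y_i-y_j|\le4S$, and some class is a singleton. Then take $I=\{i\}$, where $y_i$ maximizes the distance to its nearest neighbor. This is a class, and $|\bar c_i(x_1)|\gtrsim1\gtrsim m$.

In either case, (B.2) and (B.3) show that
$$\sum_{i\in I}c_i(x)\ \text{ has constant sign and modulus }\gtrsim m\text{ on }B'.\tag{B.4}$$

Fix $i_0\in I$, and put $g=\bar f_{i_0}$ and $B_1=B((x_1,y_{i_0}),2b/\lambda)$. Since $C_1$ is large, $B_1\subset B(z_0,C_1b)\subset B(z_*,2r_1)$. By (b), $B_1$ meets no stratum of lower dimension.

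If a stratum $M$ of higher dimension meets $B_1$, a dimension count gives a unit tangent vector of the form $(0,v_M)$ at a point of $M\cap B_1$. Choose a unit vector $u\in\mathbb R^{D-d}$ such that
$$|\langle u,v_M\rangle|\gtrsim1\ \text{ for all such }M,\qquad|\langle u,y_i-y_j\rangle|\gtrsim|y_i-y_j|\ \text{ for all }i,j.$$
A random $u$ has these properties with positive probability.

**Step 2: Transverse moments.** For $0\le k\le p$, define
$$t(x,y)=\frac{\langle u,y-g(x)\rangle}S,\quad\Theta_k=\chi\Big(\frac{y-g(x)}S\Big)e^{\mathrm i\lambda t}t^k,\quad V_k(x)=\int\Theta_k(x,y)\,d\nu_x(y).$$
Let $\Xi=\sum_{d'\in\mathcal D,\,d'>d}S^{\alpha+d'-d}$. We claim that if $a$ is supported in $B'$ and has size $A$ at a scale $\ell\in[\lambda^2h,b']$, then
$$\Big|\int aV_k\,dx\Big|\preceq A\,b^d\big[(n\ell^d)^{-1/2}+\Xi\big].\tag{B.5}$$

The integral equals $\mu_d(F)$, where $F=a(x)\Theta_k(x,y)$ is supported in $B_1$. A partition of unity in $x$ splits $F$ into $O((b/\ell)^d)$ pieces, each $O(A)$ times a probe of length $\ell$. The associated balls lie in $B_1$, so they have mass $\preceq\ell^d$. Since $n\ell^d\ge1$, (4.1) gives
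$$|\mu(F)|\preceq Ab^d(n\ell^d)^{-1/2}.$$
Strata of lower dimension contribute nothing to $\mu(F)$. For those of higher dimension we use the following lemma.

**Lemma 10.** *Let $z$ lie on a stratum $M_k$ of dimension $d'$, and let $1/n\le S=o(1)$. Let $U$ have size 1 at scale $S$ and support in $B(z,CS)$. Let $\varphi$ be a real polynomial of bounded degree and coefficients, with $|\partial_v\varphi(z)|\gtrsim1$ for some unit $v\in T_zM_k$. Then*
$$\Big|\int Ue^{\mathrm i\lambda\varphi/S}dQ_k\Big|\lesssim\lambda S^{d'+\alpha}.$$

Take $\varphi=\langle u,y-g(x)\rangle$. The derivative condition holds because tangent planes vary by $o(1)$ within $B_1$. Split $F$ into $O((b/S)^d)$ pieces at scale $S$. By Lemma 10, a stratum of dimension $d'$ contributes $\preceq Ab^dS^{\alpha+d'-d}$. This proves (B.5).

**Step 3: Interpolation.** Relabel the indices with $|y_j-y_{i_0}|\le2S$ as $1,\dots,N$. They include $I$, and $N\le p+1$. On $B'$, by (B.2) and (B.3), the cutoff in $\Theta_k$ vanishes on the graphs with other indices and equals 1 on the graphs indexed by $I$.

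Put $t_j^0=t(x_1,y_j)$ and $\tau_j=\tau+|t_j^0|$, and order the labels so that $\tau_1\ge\dots\ge\tau_N$. By the choice of $u$,
$$\tau_j\asymp(\Delta+|y_j-y_{i_0}|)/S\lesssim1.$$
For $i\in I$ and $j\notin I$, we have $|t_i^0|\lesssim\tau$ and $|t_j^0-t_i^0|\gtrsim\tau$. Hence $|t_j^0-t_i^0|\gtrsim\tau_j$.

For a small constant $\varepsilon$, let $\Gamma$ be the boundary of the union of the complex discs of radius $\varepsilon\tau$ centered at $t_i^0$, $i\in I$. Let
$$\Pi=\{\mathbf t\in\mathbb C^N:|t_j-t_j^0|<\varepsilon^2\tau_j\text{ for all }j\}.$$
For $\mathbf t\in\Pi$, the contour encloses $t_j$ exactly when $j\in I$, and $\operatorname{dist}(t_j,\Gamma)\gtrsim\tau_j$. Define
$$P_{\mathbf t}(t)=\frac1{2\pi\mathrm i}\oint_\Gamma e^{-\mathrm i\lambda\zeta}\sum_{k=1}^N\frac1{\zeta-t_k}\prod_{l<k}\frac{t-t_l}{\zeta-t_l}\,d\zeta=\sum_{k=0}^{N-1}A_k(\mathbf t)\,t^k.$$
The sum under the integral telescopes to $(\zeta-t)^{-1}\big(1-\prod_{l\le N}\frac{t-t_l}{\zeta-t_l}\big)$. Therefore
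$$P_{\mathbf t}(t_j)=e^{-\mathrm i\lambda t_j}\mathbf 1\{j\in I\}.\tag{B.6}$$

The contour has length $O(\tau)$, and $|e^{-\mathrm i\lambda\zeta}|\lesssim1$ on it because $\lambda\tau\le1$. Thus each $A_k$ is holomorphic and $O(\tau^{-p})$ on $\Pi$. Also $|P_{\mathbf t}(t)|\lesssim\prod_{l<N}(\tau_1/\tau_l)$ for $|t|\le3\tau_1$. Cauchy's estimate gives
$$|P'_{\mathbf t}(t)|\lesssim E:=\frac1\tau+\frac1{\tau_1}\prod_{l<N}\frac{\tau_1}{\tau_l}\qquad(|t|\le2\tau_1).\tag{B.7}$$

We always have $E\lesssim\tau^{-p}$. If $K_d\le2$, then in fact $E\lesssim1/\tau$. This is immediate for $N\le3$. For $N=4$, the second term of $E$ is $\tau_1/(\tau_2\tau_3)$, so it suffices to show $\tau_1\lesssim\tau_2$.

- If no class is a singleton, then $y_1$ has a neighbor within $\Delta$, and the claim follows.
- Otherwise the exception in Step 1 applies. Let $\varrho$ be the distance from $y_{i_0}$ to its nearest neighbor. Then $\varrho/S\lesssim\tau_2$, and $y_1$ has a neighbor within $\varrho$. Again $\tau_1\lesssim\tau_2$.

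**Step 4: Chaining.** For $\ell=b',b'/2,\dots$, put $f_j^\ell=f_j*\kappa_\ell$ and $t_j^\ell(x)=t(x,f_j^\ell(x))$. Because $\kappa$ reproduces polynomials, on $B'$ we have $|f_j^\ell-f_j|\lesssim\ell^\beta$. For the same reason, $f_j^\ell-\bar f_j$ has size $b^\beta$ at scale $\ell$, and $f_j^\ell-f_j^{2\ell}$ has size $\ell^\beta$ at scale $\ell$ when $\ell<b'$.

By (B.2) and (B.3), the normalized nodes $(t_j^\ell-t_j^0)/\tau_j$ have size $o(1)$ at scale $\ell$. Their increments between consecutive scales have size $\ell^\beta/\Delta$. We compose them with the holomorphic functions $A_k$, using the mean value formula for the increments. At scale $\ell$, this gives
$$A_k(\mathbf t^\ell)\text{ of size }\tau^{-p},\qquad A_k(\mathbf t^\ell)-A_k(\mathbf t^{2\ell})\text{ of size }\tau^{-p}\ell^\beta/\Delta.\tag{B.8}$$

The true nodes $t(x,f_j(x))$ are within $O(\ell^\beta/S)$ of $t_j^\ell(x)$. By (B.6), (B.7) and $\lambda\le E$,
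$$\sum_kA_k(\mathbf t^\ell(x))V_k(x)=\sum_{i\in I}c_i(x)+O(E\ell^\beta/S)\qquad(x\in B').\tag{B.9}$$
We integrate this identity against $\chi((x-x_1)/b')$, whose integral is $\succeq b^d$, and apply (B.4), (B.5) and (B.8).

If $K_d\le2$, take $\ell=b'$. The error in (B.9) is $O(b^\beta/\Delta)=o(m)$ and can be absorbed. We obtain $m\tau^p\preceq(nb^d)^{-1/2}+\Xi$.

If $K_d\ge3$, take the scale $\ell\in[\lambda^2h,2\lambda^2h)$. The error in (B.9) is $\preceq\tau^{-p}h^\beta/S$. Telescope $A_k(\mathbf t^\ell)$ from the scale $b'$. There are $O(\log n)$ increments, and the one at scale $\ell'$ adds
$$\preceq\frac{\ell'^\beta}\Delta\big[(n\ell'^d)^{-1/2}+\Xi\big]\lesssim(nb^d)^{-1/2}+\frac{h^{\alpha+\beta}}\Delta+\Xi$$
to the bound on $m\tau^p$. Here we used the monotonicity of $\ell'^{\beta-d/2}$ on $[h,b]$, the inequality $b^\beta\le\Delta$, and (B.1). Since $\Delta\gtrsim h^{\alpha+1}$, the middle term is $\lesssim h^{\beta-1}\preceq h^\beta/S$.

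In both cases,
$$m\tau^p\preceq(nb^d)^{-1/2}+\Xi+\mathbf 1\{K_d\ge3\}\,h^\beta/S.\tag{B.10}$$

**Step 5: Solving for $W$.** If $\Delta\ge\sigma$, then $\tau\succeq1$. Multiplying (B.10) by $\Delta\le\min\{h,S\}$ and using (B.1) gives $W\preceq h^{\alpha+1}$.

If $\Delta<\sigma$, then $\sigma\le S\preceq\sigma$, and (B.10) becomes
$$m^{1-p}\Big(\frac W\sigma\Big)^p\preceq(nW^{d/\beta})^{-1/2}+\sum_{d'>d}\sigma^{\alpha+d'-d}+\mathbf 1\{K_d\ge3\}\frac{h^\beta}\sigma+(nm^{d/\alpha})^{-1/2}.$$
Recall that $m^{1-p}\gtrsim1$. If one of the first three terms on the right is the largest, we obtain respectively
$$W\preceq(\sigma^{2p}/n)^{\frac\beta{2p\beta+d}},\qquad W\preceq\sum_{d'>d}\sigma^{1+\frac{\alpha+d'-d}p},\qquad W\preceq\sigma^{1-1/p}h_0^{\beta/p},$$
where the third case occurs only for $K_d\ge3$. If the last term is the largest, then
$$W\preceq\sigma m\,(nm^{2+d/\alpha})^{-1/(2p)}.$$
The right side is monotone in $m\in[h^\alpha,C]$. At $m=h^\alpha$ it is at most $h^{\alpha+1}$, by (B.1). At $m=C$ it is $\lesssim(\sigma^{2p}/n)^{1/(2p)}$, which is at most the merging term. Hence $W\preceq\bar r$ in every case. ∎

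### B.3 Proof of Theorem 7

For the lower bound, place the base strata of Appendix A.1 at mutual distance at least one, and use the single-stratum constructions.

For the upper bound, apply Lemma 4 with $\mathcal Q'=\mathcal Q_\theta$ and follow the proof of Theorem 5. In Lemma 9, suppose that $i\ne j$ both come from $Q$, or both from $\widehat Q$. Then
$$|f_i(x_0)-f_j(x_0)|+\|\nabla f_i(x_0)-\nabla f_j(x_0)\|\gtrsim\theta.$$
Property (a) gives $|y_i-y_j|\gtrsim\theta b$, which exceeds $4S$ for large $n$. Hence $N\le2$ and $E\lesssim1/\tau$. Steps 3–5 therefore hold with $p=1$ and $\ell=b'$.

For $p=1$, the masking terms are at most $\sigma^{\alpha+1}$. Since $\beta\ge\alpha+1$, the merging term is at most $h_0^{(2\alpha+2+d)\beta/(2\beta+d)}\le h_0^{\alpha+1}$. ∎

### B.4 Proof of Lemma 4

**Removing the noise.** We truncate the inverse heat operator, in the spirit of Carroll and Hall (2004). A probe $F$ has size 1 at scale $S/\lambda^2\ge\lambda\sigma$. Let $\nabla^2$ be the Laplacian and $L=\lceil\log n\rceil$. For $1\le j\le L$,
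$$\frac{(\sigma^2/2)^j}{j!}\|(\nabla^2)^jF\|_\infty\lesssim(Cj^3/\lambda^2)^j\le(C'/\lambda)^j.$$
Put $G_t=\sum_{j<L}(-t\nabla^2)^jF/j!$ and $G_F=G_{\sigma^2/2}$. Then $|G_F|\lesssim1$, and $G_F$ is supported in $B(z_F,C\ell)$. The identity
$$\frac d{dt}\,e^{t\nabla^2}G_t=e^{t\nabla^2}\,\frac{(-t)^{L-1}(\nabla^2)^LF}{(L-1)!}$$
shows that $\|G_F*\phi_\sigma-F\|_\infty\lesssim(C'/\lambda)^L$, which is negligible.

Let $B_F=B(z_F,\lambda\ell/2)$. Since $\ell\ge\lambda^3\sigma$, up to negligible errors we have $\mathbb E\,G_F(X_1)=Q(F)$ and $\mathbb E|G_F(X_1)|^2\lesssim Q(B_F)$.

**A finite net.** By Fourier decay, a profile is determined to uniform accuracy $n^{-2}$ by $\preceq1$ of its Fourier coefficients on a fixed cube. The other parameters of a probe have bounded dimension, and the probe depends on them with Lipschitz constant $n^{O(1)}$.

There is thus a set $\mathcal F_0$ of probes with $\log|\mathcal F_0|\preceq1$ that approximates every probe to within $1/n$ in supremum norm. The approximating probe can be chosen with center and length within $n^{-2}$ of the original ones.

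**Selection.** Call $Q'\in\mathcal Q'$ *admissible* if
$$\Big|\frac1n\sum_iG_F(X_i)-Q'(F)\Big|<\lambda^A\Big(\sqrt{Q'(B_F)/n}+1/n\Big)\quad\text{for all }F\in\mathcal F_0.$$
For a large constant $A$, Bernstein's inequality and a union bound show that $Q$ is admissible with probability at least $1-1/n$.

Fix a sequence in $\mathcal Q'$ whose vectors $(Q'(F),Q'(B_F))_{F\in\mathcal F_0}$ are dense among those of $\mathcal Q'$. Let $\widehat Q$ be its first admissible member, or its first member if none is admissible. This estimator is measurable, and it is admissible whenever $Q$ is. The triangle inequality and the approximation by $\mathcal F_0$ give (4.1). ∎

### B.5 Proof of Lemma 10

In the graph chart at $z$, the integral runs over parameters $|w|\le CS$. Replace the chart and the density by their Taylor polynomials. This changes the integral by
$$O\big(S^{d'}(\lambda S^{\beta-1}+S^\alpha)\big)=O(\lambda S^{d'+\alpha}).$$

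Now substitute $w=Sw'$. The amplitude has size 1 at scale 1 and support in a fixed ball. The phase $(\varphi-\varphi(z))/S$ is a linear form in $w'$ of norm $\asymp1$, plus a polynomial with $O(S)$ coefficients.

Take this phase as the first coordinate, and keep linear coordinates on the kernel of the form. On any fixed complex ball, this map is an $o(1)$ perturbation of a well-conditioned linear map, so it has a uniformly bounded holomorphic inverse. Up to a unimodular factor, the integral becomes $S^{d'}$ times the Fourier transform, at a frequency of modulus $\lambda$, of a function of size 1 at scale 1 supported in a fixed ball. It is therefore negligible, which suffices because $S\ge1/n$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Corollary 8

For part 1, $\bar r$ is nondecreasing in $\sigma$, so we may assume $\gamma\le\gamma_1$. It then suffices to show that each term of $\bar r$ is smaller than $\sigma$ by a power of $n$. We have
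$$\gamma_1<\min\Big\{\frac12,\ \frac{\alpha+1}{2\alpha+\bar d},\ \frac\beta{\bar d}\Big\}.$$
The first two inequalities and $\alpha>0$ handle $r_0$. The merging exponent $\beta(1+2p_d\gamma)/(2p_d\beta+d)$ exceeds $\gamma$ because $\gamma<\beta/d$. The masking terms are powers of $\sigma$ greater than one. The remaining terms equal $\sigma(h_0^\beta/\sigma)^{1/p_d}$, and $h_0^\beta\le r_0$.

For part 2, Theorem 2 with $d=1$ and $d'=2$ gives $R_n(\mathcal Q_\pitchfork)\succeq\sigma^{1+(\alpha+1)/(2K_1-1)}$. The strict inequality on $K_1$ absorbs the logarithmic factor. ∎
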